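\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Ising spin glass models on transitive graphs of exponential growth:\\
proof of an ordered phase for couplings with a bounded density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ostilli argued, by the replica method, that on an infinite dimensional graph an
Ising spin glass inherits a phase transition from the non random Ising model,
even when loops cannot be neglected. In this paper we prove that an ordered
phase exists on every vertex-transitive graph of exponential growth. The field
is zero, and the nearest neighbor couplings are i.i.d.\ with a bounded density
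and a finite first moment; centered Gaussian couplings are the main example.
Below a positive temperature, which depends only on the growth rate and on the
bound for the density, the spin-flip symmetry is almost surely broken, and the
Edwards--Anderson parameter is positive for a suitable limit of free boundary
conditions. The result includes amenable graphs, such as the Cayley graphs of
the lamplighter group and of all solvable groups of exponential growth. On these
graphs boundaries are negligible, and we show that the free energy of two
coupled replicas has a corner at zero coupling. As a byproduct, we obtain for
such couplings a lower bound on typical correlations which holds on every graph
of bounded degree.
\end{abstract}

\section{Introduction}

In a series of works \cite{O12,O3}, Ostilli proposed a mapping between an Ising
spin glass and a non random Ising model on the same graph. For a symmetric law
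of the couplings $J_b$, it places the spin glass transition at
\begin{equation}\label{mapping}
\E\tanh^2(\beta_c J_b)=\tanh\beta_c^{(I)},
\end{equation}
where $\beta_c^{(I)}$ is the critical point of the ferromagnet with unit
couplings. In Ref.~\cite{O3} this relation is derived, within the replica
method, for graphs which are infinite dimensional in a suitable sense. The stated
aim is to reach graphs with infinitely many loops per vertex, where the
Bethe--Peierls approach is not reliable.

The most basic consequence of Eq.~(\ref{mapping}) is that $\beta_c$ is finite.
For the Edwards--Anderson model \cite{EA} on $\Z^d$ this is a well known open
question \cite{NS}. Order at positive temperature has been proved on Bethe
lattices \cite{CCST}, on diamond hierarchical lattices \cite{CE,Pei}, for models
built from codes on expanders \cite{Placke}, and recently for long-range
chains \cite{FPR}. On $\Z^d$ the free energy and the local overlaps approach
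those of mean-field theory as $d\to\infty$ \cite{MMP,ALMP}, but this does not
give order at fixed $d$.

In this paper we prove that there is an ordered phase on every vertex-transitive
graph of exponential growth, for i.i.d.\ integrable couplings with a bounded
density. No assumption is made on the loops, on the size of the degree, or on
the isoperimetric constant. The main case is that of \emph{amenable} graphs,
which, like $\Z^d$, have finite subsets of arbitrarily small surface to volume
ratio. We know of no published proof of order at positive temperature for the
nearest neighbor model with centered Gaussian couplings on any amenable Cayley
graph. We do not prove the equality (\ref{mapping}), and the result does not
cover $\Z^d$.

For ferromagnets the corresponding theorem is due to Lyons \cite{Lyons}: the
graph contains a tree which orders, and the remaining bonds can only help.
With frustration the second half of this argument is lost. One still knows that
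at low temperature two replicas agree on most of the bonds. On an amenable graph,
however, an invariant set of bonds of arbitrarily small density can cut the
graph into finite pieces \cite{BLPS}, so this knowledge is not enough.

Our proof rests on two estimates which replace the correlation inequalities.
Both use only that a connected correlation is a rational function of low degree
in each $e^{2\beta J_b}$. The first compares a correlation with the same
correlation when some bond variables are frozen. The second joins two connected
correlations at a common bond. Exponential growth forces some connected
correlation along a geodesic to decay at a rate which does not depend on the
temperature. If there were no order, the two estimates would produce shortcuts
along that geodesic at many scales, and the decay would be slower.

The idea of opposing growth to a supermultiplicative inequality is taken from
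Hutchcroft's work on percolation \cite{Hutch}. The first step of our proof is a
form of the pinning lemma \cite{pin}. Our use of fractional moments follows the
theory of localization \cite{AM}. Tuning individual couplings is also an
important tool in Ref.~\cite{FPR}.

The models are defined in Sec.~\ref{models}. Secs.~\ref{dimension} and
\ref{examples} describe the graphs, and Sec.~\ref{results} states the main
results. These are proved in Secs.~\ref{average}--\ref{transitive}. In
Sec.~\ref{typical} we bound typical correlations, and Sec.~\ref{conclusions}
contains some conclusions. Auxiliary estimates are proved in two appendices.

\section{Models}\label{models}

Let $G=(V,\Gamma)$ be an infinite connected simple graph with degrees at most
$\Delta$, graph distance $d$, and a root $o$. For $\sigma\in\{-1,1\}^V$ and a bond
$b=\{u,v\}\in\Gamma$, put $\tau_b=\sigma_u\sigma_v$. The formal Hamiltonian is
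\begin{equation}
H(\sigma)=-\sum_{b\in\Gamma}J_b\tau_b .
\end{equation}
Throughout the paper we assume:
\begin{itemize}
\item[(D)] The $J_b$ are independent and uniformly integrable, and each has a
density bounded by the same constant $A$.
\end{itemize}
The law may depend on the bond and need not be symmetric. For i.i.d.\ couplings,
(D) means a bounded density and $\E|J_b|<\infty$. At inverse temperature $\beta$
we write
\begin{equation}
K_b=\beta J_b,\qquad \rho=A/\beta ,
\end{equation}
so that the density of $K_b$ is at most $\rho$.

For a probability measure $\mu$ on $\{-1,1\}^V$ and a finite $F\subset\Gamma$, let
$\mu^F$ be the probability measure proportional to
$\exp(-\sum_{b\in F}K_b\tau_b)\,\mu$. Following Refs.~\cite{AW,Newman}, we call
\emph{metastate} the law of a pair $(J,\mu)$ such that $J$ has the given
distribution, $\mu$ is almost surely a Gibbs state for $J$, and
\begin{equation}\label{covariance}
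\mu^F \text{ is independent of } (J_b)_{b\in F}\text{ for every finite }F .
\end{equation}

Metastates always exist. For finite $\Lambda\subset V$, let $\mu_\Lambda$ be the
Gibbs measure in $\Lambda$ with free boundary conditions, extended by independent
uniform spins. The laws of $(J,\mu_\Lambda)$ are tight. If $F$ lies in $\Lambda$,
then $\mu_\Lambda^F$ does not involve the couplings of $F$. This independence and
the DLR equations pass to weak limits. Hence all limit points, as $\Lambda$
exhausts $V$, are metastates. We call them \emph{free}. They form a compact set.

Given $(J,\mu)$, we sample $\sigma$ from $\mu$. The symbols $\Prob$ and $\E$ refer
to the triple $(J,\mu,\sigma)$, and $\langle\cdot\rangle$ to $\mu$ alone. An
\emph{observable} is a function, possibly vector valued, of finitely many spins.
The conditional quantities $\langle\cdot|X\rangle$, $\Var(\cdot|X)$ and
$\Cov(\cdot,\cdot|X)$ are computed under $\mu$, at the sampled value of $X$. By
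the DLR equations,
\begin{equation}\label{finiteenergy}
\Var(\sigma_v|X)\ge\exp\Big(-2\sum_{b\ni v}|K_b|\Big)
\qquad\text{if $X$ does not depend on $\sigma_v$.}
\end{equation}

The Edwards--Anderson parameter $q(v)$ of a metastate is defined by
\begin{equation}\label{qR}
q_R(v)=\E\big[\langle\sigma_v\,|\,\sigma_u:\ d(u,v)\ge R\rangle^2\big],
\qquad q(v)=\lim_{R\to\infty}q_R(v).
\end{equation}
The sequence $q_R(v)$ is nonincreasing. By the reverse martingale theorem, $q(v)$
is the mean square magnetization of $v$ in the pure states into which $\mu$
decomposes \cite{Georgii}. Note that the boundary spins in Eq.~(\ref{qR}) are
equilibrium spins; they are not chosen to maximize their effect. The conditional
mean in Eq.~(\ref{qR}) is a bounded continuous function of finitely many couplings
and spins, so $q_R(v)$ is continuous under weak limits.

\section{Infinite dimensionality}\label{dimension}

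Let $S_n$ be the set of vertices at distance $n$ from $o$. The graph has
\emph{exponential growth} if
\begin{equation}\label{growth}
g=\limsup_{n\to\infty}\frac1n\log|S_n|>0 .
\end{equation}
Two notions of infinite dimensionality appear in Ref.~\cite{O3}. One concerns
the overlap of two random paths, and we shall not use it. The other asks that
the number of vertices grow faster than any power of the distance. On transitive
graphs, condition (\ref{growth}) is a stronger form of the latter. For Cayley
graphs of solvable groups and of linear groups, superpolynomial growth and
exponential growth are equivalent \cite{MWT}.

The graph is \emph{amenable} if it has a F\o lner sequence, that is, finite sets
$\Lambda_N$ with $|\partial\Lambda_N|/|\Lambda_N|\to0$. Here $\partial\Lambda$ is
the set of bonds with exactly one end in $\Lambda$.

Finally, we say that $G$ has \emph{short detours} if there is $m_0<\infty$ such
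that any two neighbors of any vertex $v$ are joined by a path of at most $m_0$
bonds which avoids $v$. A transitive graph without cut vertices has short detours.

\section{Examples of graphs of exponential growth}\label{examples}

\subsection{Twisted cubic lattices}
Stack square lattices, with sites $(x,z)\in\Z^2\times\Z$, and join $(x,z)$ to
$(Mx,z+1)$, where $M\in SL_2(\Z)$. The result is a Cayley graph of degree six of a
solvable group, and is therefore amenable. If $M$ is the identity, it is the cubic
lattice. If $|\operatorname{tr}M|>2$, it is a lattice of the three-dimensional
geometry Sol, and $g>0$.

\subsection{Other solvable groups}
All Cayley graphs of the lamplighter group $\Z_2\wr\Z$ and of the
Baumslag--Solitar group $BS(1,2)$ are amenable and have $g>0$. The same holds for
every finitely generated solvable group which is not virtually nilpotent \cite{MWT}.

\subsection{Nonamenable graphs}
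Every nonamenable transitive graph has $g>0$. This includes Bethe lattices,
regular hyperbolic tilings, and their products with $\Z^d$.

\section{The ordered phase}\label{results}

Our low temperature condition is
\begin{equation}\label{lowT}
\rho\le\frac1{20},\qquad \rho\log\frac1\rho\le\frac{g}{6400},
\qquad\text{where }\rho=\frac A\beta .
\end{equation}
If $g>0$, it holds for all $\beta\ge\beta_0(A,g)$. The constants have not been
optimized. For two replicas $\sigma,\sigma'$ drawn independently from
$\mu_\Lambda$, let
\begin{equation}
p_\Lambda(\lambda)=\frac1{|\Lambda|}\,\E\log
\Big\langle\exp\Big(\lambda\sum_{v\in\Lambda}\sigma_v\sigma'_v\Big)\Big\rangle_\Lambda .
\end{equation}

\begin{theorem}\label{main}
Let $G$ be vertex-transitive with $g>0$. Let the couplings be i.i.d.\ and satisfy
{\rm(D)}, and assume Eq.~{\rm(\ref{lowT})}.
\begin{itemize}
\item[(a)] There is a free metastate with $q(o)>0$. For almost every $J$ there are
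two distinct pure Gibbs states, related by the global spin flip, whose local
magnetizations are not all zero.
\item[(b)] Suppose that $G$ is also amenable. Then there are metastates invariant
under the automorphisms of $G$, and every one of them has $q(o)>0$. For each such
metastate, every F\o lner sequence and every real $\lambda$,
\begin{equation}\label{corner}
\liminf_{N\to\infty}p_{\Lambda_N}(\lambda)\ge q(o)\,|\lambda| .
\end{equation}
\end{itemize}
\end{theorem}

Since $p_\Lambda(0)=0$, Eq.~(\ref{corner}) says that every limit of $p_{\Lambda_N}$
has a corner at $\lambda=0$. This is the thermodynamic criterion for spin glass
order of van Enter and Griffiths \cite{vEG}. At high temperature the Gibbs state
is almost surely unique \cite{Newman}, so there is a phase transition at a
positive finite temperature. For a symmetric law the order is not ferromagnetic:
by gauge symmetry, $\E\langle\sigma_u\sigma_v\rangle=0$ for $u\ne v$ in every free
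metastate.

We can compare Eq.~(\ref{lowT}) with the mapping. On a Cayley graph
$\tanh\beta_c^{(I)}\le e^{-g}$ \cite{Lyons}, while $\E\tanh^2K_b\ge1-2\rho$. Thus
Eq.~(\ref{mapping}) predicts order when $2\rho<1-e^{-g}$. For small $g$, our
condition differs from this by a constant and a logarithm.

The core of Theorem~\ref{main} is the following statement, in which neither the
graph nor the disorder needs to be homogeneous.

\begin{theorem}\label{general}
Let $G$ have bounded degree, short detours and $g>0$. Assume {\rm(D)} and
Eq.~{\rm(\ref{lowT})}. Then every metastate satisfies
\[
\inf_{R\ge1}\ \sup_{v\in V}\ q_R(v)>0 .
\]
\end{theorem}

\section{Averaging over the disorder}\label{average}

In this section the graph and the metastate are arbitrary, and $\rho\le1/20$. Put
\begin{equation}
L=\log(1/\rho),\qquad \epsilon=2\rho L .
\end{equation}
Let $X$ be an observable, let $f,h$ be real observables, let $F$ be a set of $m$
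bonds, and write $\tau_F=(\tau_b)_{b\in F}$. None of the constants below depends
on $X$, $f$ or $h$. We always condition on $\mu^F$. By Eq.~(\ref{covariance}), the
components of $K=(K_b)_{b\in F}$ are then still independent, with densities at most
$\rho$, and $\mu$ is proportional to $e^{K\cdot\tau_F}\mu^F$.

\subsection{Freezing a set of bonds}

Let $\mu(\tau_F|X)$ denote the conditional probability of the sampled value of
$\tau_F$. At low temperature it is not too small.

\begin{lemma}\label{entropy}
$\E\big[\mu(\tau_F|X)^{-1/2}\big]\le e^{3\rho Lm}$.
\end{lemma}

The proof is in Appendix~\ref{appA}. We deduce that freezing $m$ bond variables
is unlikely to increase a correlation by more than a factor $e^{O(\epsilon m)}$.

\begin{lemma}\label{freeze}
Let $Q(\cdot)$ stand either for $\langle f|\cdot\rangle$ or for
$\Cov(f,h|\cdot)$. There is a random variable $\Theta\ge0$ such that, almost
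surely,
\[
|Q(X,\tau_F)|\le\Theta\,|Q(X)|,\qquad\text{and}\qquad
\E\,\Theta^{1/8}\le e^{\epsilon m}.
\]
\end{lemma}

\begin{proof}
Number the bonds of $F$ from $1$ to $m$. Fix a possible value $(x,t)$ of
$(X,\tau_F)$, and put
\[
z_i=e^{-2t_iK_i},\qquad Z_x=\int 1_{\{X=x\}}\,e^{K\cdot\tau_F}\,d\mu^F .
\]
For any real observable $\psi$, the expression
$e^{-K\cdot t}\int1_{\{X=x\}}\,\psi\,e^{K\cdot\tau_F}d\mu^F$ is a polynomial of
degree at most one in each $z_i$. Its constant term is
$\int1_{\{X=x,\tau_F=t\}}\,\psi\,d\mu^F$. Therefore
\[
P(z)=e^{-2K\cdot t}Z_x^2\,Q(x)
\]
is a polynomial of degree at most two in each $z_i$, and
$P(0)=\mu^F(x,t)^2\,Q(x,t)$.

If $P(0)=0$, then $Q(x,t)=0$, and we put $W_{x,t}=0$. Otherwise $P(z)\ne0$ almost
surely, and we put $W_{x,t}=|P(0)/P(z)|$. Since
$\mu(t|x)=\mu^F(x,t)e^{K\cdot t}/Z_x$, in both cases
\begin{equation}\label{ratio}
|Q(x,t)|=W_{x,t}\,\mu(t|x)^{-2}\,|Q(x)| .
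\end{equation}

Suppose $P(0)\ne0$, and let $P_i=P(0,\dots,0,z_{i+1},\dots,z_m)$. All the $P_i$ are
almost surely nonzero, and $P_{i-1}=P_i\,(1-r_1z_i)(1-r_2z_i)$, where the complex
numbers $r_1,r_2$ depend only on $K_{i+1},\dots,K_m$. The quantity
\[
u_i=\big(|P_i/P_{i-1}|^{1/4}-1\big)_+
\]
depends only on $K_i,\dots,K_m$. By Eq.~(\ref{B1}) of Appendix~\ref{appB}, its
average over $K_i$ is at most $c_0\rho$, where $c_0<1.14$. Moreover,
\[
W_{x,t}^{1/4}\le\prod_{i=1}^m(1+u_i)=\sum_{B\subset F}\ \prod_{i\in B}u_i .
\]

The pair $(x,t)$ is sampled with the weight $\mu(x,t)$, which depends on $K$. In
the term indexed by $B$ we use the bound
\[
\mu(x,t)\le\mu(x,t\,|\,\tau_B=t_B),
\]
whose right side does not depend on $(K_i)_{i\in B}$. We then average over these
$K_i$ in increasing order of $i$. Each average gives a factor at most $c_0\rho$.
The sum of $\mu(x,t\,|\,\tau_B=t_B)$ over $(x,t)$ is at most $2^{|B|}$. Hence
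$W=W_{X,\tau_F}$ satisfies
\[
\E\,W^{1/4}\le\sum_{B\subset F}(2c_0\rho)^{|B|}\le e^{2c_0\rho m}.
\]
By Eq.~(\ref{ratio}) we may take $\Theta=W\mu(\tau_F|X)^{-2}$. The
Cauchy--Schwarz inequality and Lemma~\ref{entropy} give
$\E\,\Theta^{1/8}\le\exp(c_0\rho m+\frac32\rho Lm)$. Since $c_0\le L/2$, the
lemma follows.
\end{proof}

\subsection{Joining two correlations at a bond}

Let $\tau$ be an observable with values $\pm1$. Put $w=\mu(\tau=1|X)$ and
$\delta_f=\langle f|X,\tau=1\rangle-\langle f|X,\tau=-1\rangle$, with $\delta_f=0$
if $w\in\{0,1\}$. The law of total covariance gives
\begin{align}
\Cov(f,h|X)&=\big\langle\Cov(f,h|X,\tau)\,\big|\,X\big\rangle
+w(1-w)\,\delta_f\delta_h,\label{total}\\
\Cov(f,\tau|X)&=2w(1-w)\,\delta_f.\label{total2}
\end{align}

\begin{lemma}\label{join}
There is an absolute constant $c_1\ge1$ with the following property. For every
bond $b$ there is a random variable $\Theta\ge0$ such that, almost surely,
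\[
|\Cov(f,\tau_b|X)\,\Cov(\tau_b,h|X)|\le\Theta\,|\Cov(f,h|X)|,
\qquad\text{and}\qquad \E\,\Theta^{1/8}\le c_1 .
\]
\end{lemma}

\begin{proof}
Condition on $\mu^{\{b\}}$, take $\tau=\tau_b$, and fix a value $x$ of $X$.
Quantities conditioned on $\tau_b$ do not depend on $K_b$. If
$\delta_f\delta_h=0$, the left side vanishes and we put $\Theta_x=0$.

Otherwise $\log(w/(1-w))=2K_b+\text{const}$. By Eq.~(\ref{total}),
$\Cov(f,h|x)$ is a quadratic polynomial in $w$ with leading coefficient
$-\delta_f\delta_h$. Its complex roots $w_1,w_2$ do not depend on $K_b$. By
Eq.~(\ref{total2}), the desired inequality is an equality with
\[
\Theta_x=4\,\frac{w(1-w)}{|w-w_1|}\,\frac{w(1-w)}{|w-w_2|}.
\]
By Eq.~(\ref{B2}) and the Cauchy--Schwarz inequality, the average of
$\Theta_x^{1/8}$ over $K_b$ is bounded by an absolute constant. Finally,
$\mu(x)\le\mu(x|\tau_b=1)+\mu(x|\tau_b=-1)$. The right side does not depend on
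$K_b$, and its sum over $x$ is $2$. So $\Theta=\Theta_X$ has the required moment.
\end{proof}

\section{Proof of Theorem \ref{general}}\label{proof}

Fix $\beta$ and a metastate. Put $a=g/100$, so that Eq.~(\ref{lowT}) gives
\begin{equation}\label{eps}
\epsilon\le a/32 .
\end{equation}
We suppose, for a contradiction, that
\begin{equation}\label{para}
\bar q_R:=\sup_{v}q_R(v)\longrightarrow0\qquad(R\to\infty).
\end{equation}
The integer $n$ will tend to infinity along a sequence for which
$|S_n|\ge e^{90an}$.

\subsection{First step: a geodesic with a small correlation}

There are a neighbor $v_1$ of $v_0=o$ and distinct vertices
$y_1,\dots,y_N\in S_n$, with $N\ge|S_n|/\Delta$, each joined to $o$ by a geodesic
through $v_1$. Let $f=\sigma_{v_0}\sigma_{v_1}$ and
$f_i=\langle f|\sigma_o,\sigma_{y_1},\dots,\sigma_{y_i}\rangle$. The covariance of
$f$ and $\sigma_{y_i}$, given $\sigma_o,\sigma_{y_1},\dots,\sigma_{y_{i-1}}$, is the
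conditional mean of $(f_i-f_{i-1})\sigma_{y_i}$. Since $(f_i)$ is a martingale,
\[
\sum_{i=1}^N\E\big[\Cov(f,\sigma_{y_i}|\sigma_o,\sigma_{y_1},\dots,\sigma_{y_{i-1}})^2\big]
\le\sum_{i=1}^N\E(f_i-f_{i-1})^2\le1 .
\]
Choose $i$ for which the term on the left is at most $1/N$. Let
$\Pi=\{y_1,\dots,y_{i-1}\}$, and let $v_0,v_1,\dots,v_n=y_i$ be a geodesic. These
choices are not random.

From now on we write
\[
\sigma_k=\sigma_{v_k},\qquad \tau_k=\sigma_k\sigma_{k+1}\quad(0\le k<n),\qquad
\tau_n=\sigma_n,\qquad X_k=(\sigma_\Pi,\sigma_0,\dots,\sigma_k),
\]
and, for $0\le k<j\le n$,
\begin{equation}
C(k,j)=|\Cov(\tau_k,\tau_j|X_k)|,\qquad D_k=C(k,n),\qquad D_n=1 .
\end{equation}
All these numbers are at most $1$, and our choice gives
\begin{equation}\label{D0}
\E D_0^2\le\Delta\,e^{-90an}.
\end{equation}

\subsection{Second step: a positive density of records}

For $k<j\le n$ there are random variables $\Theta_{k,j}$ such that
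\begin{equation}\label{chain}
C(k,j)\,D_j\le\Theta_{k,j}\,D_k,\qquad
\E\,\Theta_{k,j}^{1/16}\le c_1e^{\epsilon(j-k)}.
\end{equation}
For $j=n$ take $\Theta_{k,j}=1$. For $j<n$, conditioning on $X_j$ is the same as
conditioning on $X_k,\tau_k,\dots,\tau_{j-1}$. Lemmas \ref{freeze} and \ref{join}
give
\[
D_j\le\Theta\,|\Cov(\tau_j,\tau_n|X_k)|,\qquad
C(k,j)\,|\Cov(\tau_j,\tau_n|X_k)|\le\Theta' D_k .
\]
Then Eq.~(\ref{chain}) holds with $\Theta_{k,j}=\Theta\Theta'$, by the
Cauchy--Schwarz inequality.

Next we bound $C(k,k+1)$ from below. For $k\le n-2$, let $F$ be a path of at most
$m_0$ bonds from $v_k$ to $v_{k+2}$ which avoids $v_{k+1}$. The observable
$(X_k,\tau_F)$ determines $\sigma_k$ and $\sigma_{k+2}$, and does not depend on
$\sigma_{k+1}$. Hence
$|\Cov(\tau_k,\tau_{k+1}|X_k,\tau_F)|=\Var(\sigma_{k+1}|X_k,\tau_F)$. By
Eq.~(\ref{finiteenergy}) and Lemma~\ref{freeze},
\begin{equation}\label{local}
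\exp\Big(-2\sum_{b\ni v_{k+1}}|K_b|\Big)\le\Theta'_k\,C(k,k+1),\qquad
\E\,(\Theta'_k)^{1/8}\le e^{\epsilon m_0}.
\end{equation}
For $k=n-1$ this holds with $\Theta'_k=1$, because
$C(n-1,n)=\Var(\sigma_n|X_{n-1})$. Put
\[
Y_k=2\sum_{b\ni v_{k+1}}|K_b|+\log_+\Theta'_k+\log_+\Theta_{k,k+1}\ \ge0 .
\]
By Eqs.~(\ref{chain}) and (\ref{local}), $D_k\ge e^{-Y_k}D_{k+1}$. In particular
all the $D_k$ are almost surely positive. By (D) and the moment bounds, the $Y_k$
are uniformly integrable over all $k$ and $n$. So there is $Y_*<\infty$,
independent of $k$ and $n$, with
\begin{equation}\label{UI}
\E Y_k\le Y_*,\qquad \E\big[Y_k1_{\{Y_k>Y_*\}}\big]\le5a .
\end{equation}

Define
\[
U_k=-\log D_k-34a(n-k),\qquad U_k^*=\max_{k\le j\le n}U_j .
\]
Then $U_n=0$ and
\begin{equation}\label{lip}
U_k-U_{k+1}\le Y_k .
\end{equation}
By Eq.~(\ref{D0}) and Jensen's inequality,
$\E U_0\ge45an-\frac12\log\Delta-34an\ge10an$ for large $n$.

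Call $k<n$ a \emph{record} if $U_k>U_j$ for all $j>k$, and let $\mathcal R$ be the
set of records. The difference $U^*_k-U^*_{k+1}$ vanishes if $k\notin\mathcal R$,
and is at most $Y_k$ if $k\in\mathcal R$. Therefore
$U_0\le U_0^*\le\sum_{k\in\mathcal R}Y_k$. By Eq.~(\ref{UI}) we get
$10an\le Y_*\E|\mathcal R|+5an$, that is,
\begin{equation}\label{records}
\E|\mathcal R|\ge\alpha n,\qquad \alpha=5a/Y_*>0 .
\end{equation}

\subsection{Third step: bridges at all scales}

This is the only step which uses Eq.~(\ref{para}). For integers $1\le\ell<R$, say
that $x\in\{0,\dots,n\}$ is \emph{$(\ell,R)$-bridged} if there is $k\ge0$ such that
\begin{equation}\label{bridge}
\ell\le x-k\le R,\qquad U_k\le U_x^*-a(x-k).
\end{equation}

\begin{lemma}\label{bridges}
Assume Eq.~{\rm(\ref{para})}, and let $\eta>0$. There is $\ell_0$ such that, for
every $\ell\ge\ell_0$, there is $R>\ell$ with
\[
\Prob\big(x\text{ is not $(\ell,R)$-bridged}\big)\le\eta
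\qquad\text{for all } R\le x\le n-R .
\]
Neither $\ell_0$ nor $R$ depends on $n$.
\end{lemma}

\begin{proof}
Fix $x$, and consider the martingale $M_k=\langle\sigma_x|X_k\rangle$, $k\le x$.
We show that it moves between the times $x-R$ and $x-\ell$, and that this
requires some $C(k,j)$ with $j\ge x$ to be large.

\emph{The martingale moves.} We have $|M_x|=1$. Apply Lemma~\ref{freeze} to the
$\ell$ bonds between $v_{x-\ell}$ and $v_x$. By Markov's inequality,
\begin{equation}\label{E1}
\Prob\big(|M_{x-\ell}|<e^{-a\ell}\big)\le e^{(\epsilon-a/8)\ell}.
\end{equation}
All spins in $X_{x-R}$ are at distance at least $R$ from $v_x$, because the path is
a geodesic and $\Pi\subset S_n$. Hence $\E M_{x-R}^2\le\bar q_R$, and
\begin{equation}\label{E2}
\Prob\big(|M_{x-R}|>\tfrac12e^{-a\ell}\big)\le4e^{2a\ell}\,\bar q_R .
\end{equation}

\emph{The increments.} Let $k<x$. Given $X_k$, the variable $M_{k+1}$ is an affine
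function of $\tau_k$. Thus
\begin{equation}\label{increment}
|M_{k+1}-M_k|=\Xi_k\,|\Cov(\tau_k,\sigma_x|X_k)|,\qquad
\Xi_k=\frac{|\tau_k-\langle\tau_k|X_k\rangle|}{\Var(\tau_k|X_k)} .
\end{equation}
Since $\tau_k=\pm1$, we have $\E\,\Xi_k=1$.

Now reveal $\tau_x,\tau_{x+1},\dots,\tau_n$ one at a time. Their product is
$\sigma_x$, so at the end the conditional covariance of $\tau_k$ and $\sigma_x$ is
zero. Apply Eqs.~(\ref{total}) and (\ref{total2}) at each stage, with $f=\tau_k$,
$h=\sigma_x$ and $|\delta_h|\le2$. This gives
\[
|\Cov(\tau_k,\sigma_x|X_k)|\le\sum_{j=x}^n
\Big\langle\,|\Cov(\tau_k,\tau_j|X_k,\tau_x,\dots,\tau_{j-1})|\ \Big|\,X_k\Big\rangle .
\]
By Lemma~\ref{freeze}, the absolute covariance in the $j$-th term is at most
$\min\{1,\Theta\,C(k,j)\}\le\Theta^{1/8}C(k,j)^{1/8}$, where
$\E\,\Theta^{1/8}\le e^{\epsilon(j-x)}$. The number $C(k,j)$ depends on $\sigma$ only
through $X_k$. With $\Xi_{k,j}=\langle\Theta^{1/8}|X_k\rangle$ we obtain
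\begin{equation}\label{tobonds}
|\Cov(\tau_k,\sigma_x|X_k)|\le\sum_{j=x}^n\Xi_{k,j}\,C(k,j)^{1/8},\qquad
\E\,\Xi_{k,j}\le e^{\epsilon(j-k)} .
\end{equation}

\emph{A good event.} Consider the event that
\begin{equation}\label{E3}
\Xi_k\le e^{a(x-k)},\quad \Xi_{k,j}\le e^{a(j-k)},\quad \Theta_{k,j}\le e^{a(j-k)}
\qquad\text{for all }0\le k<x-\ell,\ x\le j\le n .
\end{equation}
There are at most $m$ such pairs with $j-k=m$. By Markov's inequality and
Eq.~(\ref{eps}), this event fails with probability at most
$3c_1\sum_{m>\ell}m\,e^{-am/32}$.

Choose $\ell_0$ so that, for $\ell\ge\ell_0$, this probability and the one in
Eq.~(\ref{E1}) are at most $\eta/3$, and also
\begin{equation}\label{tail}
\sum_{m>\ell}m\,e^{-2am}<\tfrac12e^{-a\ell}.
\end{equation}
Given $\ell$, use Eq.~(\ref{para}) to choose $R>\ell$ such that the probability in
Eq.~(\ref{E2}) is at most $\eta/3$.

Outside the three exceptional events, Eqs.~(\ref{increment})--(\ref{E3}) give
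\[
\tfrac12e^{-a\ell}\le|M_{x-\ell}-M_{x-R}|
\le\sum_{k=x-R}^{x-\ell-1}\ \sum_{j=x}^n e^{2a(j-k)}\,C(k,j)^{1/8}.
\]
By Eq.~(\ref{tail}), some pair in this sum has $C(k,j)>e^{-32a(j-k)}$. For this
pair, Eqs.~(\ref{chain}) and (\ref{E3}) give $D_k\ge e^{-33a(j-k)}D_j$. Hence
\[
U_k\le U_j-a(j-k)\le U_x^*-a(x-k),
\]
and $x$ is $(\ell,R)$-bridged.
\end{proof}

\subsection{Fourth step: counting}

We show that a bridged record lies shortly after a large gap between records, and
that there are not enough gaps to serve many different scales.

For a record $r$ other than the smallest one, let $r^-$ be the preceding record,
and put
\[
T(r)=\frac1a\sum_{r^-\le i<r}Y_i,\qquad\text{so that}\qquad
\sum_rT(r)\le\frac1a\sum_{i=0}^{n-1}Y_i .
\]
Let $x$ be an $(\ell,R)$-bridged record, and let $k$ be as in Eq.~(\ref{bridge}).
Since $U_x^*=U_x$, we have $U_k\le U_x-a(x-k)$. In particular $k$ is not a record.
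Assign to $x$ the smallest record $r>k$. Then
\[
0\le x-r\le x-k-1\le R-1 .
\]
If $r$ is not the smallest record, then $r^-<k$ and $U_{r^-}>U_x$. By
Eq.~(\ref{lip}),
\[
a\,T(r)\ge U_{r^-}-U_k\ge a(x-k).
\]
In that case $T(r)\ge\ell$, and at most $\min\{R,T(r)\}$ points $x$ are assigned to
$r$. At most $R$ points are assigned to the smallest record. So the number
$N(\ell,R)$ of $(\ell,R)$-bridged records satisfies
\begin{equation}\label{count}
N(\ell,R)\le R+\sum_{r:\,T(r)\ge\ell}\min\{R,T(r)\}.
\end{equation}

Fix an integer $I>4Y_*/(a\alpha)$. Apply Lemma~\ref{bridges} with $\eta=\alpha/2$
to choose pairs $(\ell_i,R_i)$, $1\le i\le I$, with $\ell_1=\ell_0$ and
$\ell_{i+1}=2R_i$. They do not depend on $n$. By Eq.~(\ref{records}),
\begin{equation}\label{many}
\E N(\ell_i,R_i)\ge\tfrac12\alpha n-2R_i .
\end{equation}
On the other hand, for every $T\ge0$,
\[
\sum_{i:\,\ell_i\le T}\min\{R_i,T\}\le2T .
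\]
Indeed, let $i^*$ be the last index in the sum. Its term is at most $T$. Since
$R_{i+1}>2R_i$, the earlier terms, if any, add up to at most
$2R_{i^*-1}=\ell_{i^*}\le T$.

Sum Eq.~(\ref{count}) over the $I$ scales and take expectations. By
Eqs.~(\ref{UI}) and (\ref{many}),
\[
\tfrac12I\alpha n\le3\sum_{i=1}^IR_i+\frac{2Y_*}{a}\,n .
\]
For large $n$ this contradicts the choice of $I$. So Eq.~(\ref{para}) is false.
Since $\bar q_R$ is nonincreasing, Theorem~\ref{general} is proved. \qed

\section{The case of transitive graphs}\label{transitive}

We now prove Theorem~\ref{main}. We first construct a free metastate with
$q(o)>0$, distinguishing two cases.

\subsection{Graphs without cut vertices}

Here $G$ has short detours. Apply Theorem~\ref{general} to a free metastate. We
get $c>0$ and vertices $u_R$ with $q_R(u_R)\ge c$. Transport the metastate by an
automorphism which sends $u_R$ to $o$. The result is a free metastate with
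$q_r(o)\ge c$ for all $r\le R$. Any limit point as $R\to\infty$ is a free
metastate with $q(o)\ge c$.

\subsection{Graphs with cut vertices}

Here every vertex is a cut vertex, and $\Delta\ge3$ because $g>0$. The classical
second moment method for random paths \cite{second} applies.

Decompose $G$ into blocks, that is, maximal $2$-connected subgraphs and single
bonds lying on no cycle. Let $\omega$ be a random path of $n$ steps from $o$. Its
first bond is uniform. Each later bond is uniform among the bonds at the current
vertex which are not in the block of the preceding bond. There is always at least
one choice. If there is exactly one, that bond is a block by itself, and the next
step has $\Delta-1\ge2$ choices.

Since the blocks are arranged in a tree, $\omega$ ends in $S_n$. Two independent
such paths share their first $k$ bonds with probability at most
$2^{-\lfloor k/2\rfloor}$. The two bonds at which they separate may lie in the same
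block. Apart from this pair, distinct bonds of their union lie in distinct blocks.

Let $\Lambda$ contain the ball of radius $n$ around $o$, and take two replicas
$\sigma,\sigma'$ from $\mu_\Lambda$. Every cycle lies in one block. Hence the
families $(\tau_b\tau'_b)$ belonging to different blocks are independent, also
after averaging over the disorder. Moreover $\langle\tau_b\rangle=\tanh(K_b+s)$,
with $s$ independent of $K_b$, so that
$\theta_b:=\E[\tau_b\tau'_b]\ge1-2\rho\ge0.9$.

Let $\Phi$ be the average over $\omega$ of
$\prod_{b\in\omega}\tau_b\tau'_b/\theta_b$. Then
\[
\E\Phi=1,\qquad
\E\Phi^2\le c_2:=\sum_{k\ge0}2^{-\lfloor k/2\rfloor}\,(0.9)^{-2(k+1)}<\infty .
\]
The variable $\sigma_o\Phi$ depends on $\sigma$ only through the spins in $S_n$.
Conditioning $\sigma_o$ on the spins at distance at least $n$, and using the
Cauchy--Schwarz inequality, we get $1\le c_2\,q_n(o)$. Thus every free metastate has
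$q(o)\ge1/c_2$.

\subsection{Broken symmetry}

Consider the set of $J$ for which some Gibbs state has a nonzero local
magnetization. It is measurable: it is the set where, for some $v$, the maximum of
$|\langle\sigma_v\rangle|$ over boundary conditions at distance $R$ does not tend
to zero. It has positive probability, because some metastate has $q(o)>0$. It is
invariant under automorphisms, so by ergodicity of the i.i.d.\ couplings it has
probability one.

For such $J$, the decomposition into pure states gives a pure state with a nonzero
local magnetization. Its spin flip is a different pure state. This proves part (a).

\subsection{Amenable graphs}

We use two facts from Ref.~\cite{SW}. The automorphism group of an amenable
transitive graph is amenable, and a transitive graph with infinitely many ends is
nonamenable.

The metastates form a nonempty compact set. This set is convex, because in
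Eq.~(\ref{covariance}) the law of $(J_b)_{b\in F}$ is fixed. The automorphism
group acts on it continuously and affinely. By the first fact, there is an
invariant metastate.

An infinite transitive graph with a cut vertex has at least two ends. Two ends
would imply linear growth, and infinitely many are excluded by the second fact.
So $G$ has no cut vertex, and Theorem~\ref{general} applies. In an invariant
metastate $q_R(v)$ does not depend on $v$. Therefore $q(o)>0$.

Finally, let $\langle\cdot\rangle^\xi_\Lambda$ denote the Gibbs measure in
$\Lambda$ with boundary condition $\xi$. Its density with respect to the free
measure is at most $\exp(2\sum_{b\in\partial\Lambda}|K_b|)$. For $\lambda\ge0$,
Jensen's inequality then gives
\[
\log\Big\langle\exp\Big(\lambda\sum_{v\in\Lambda}\sigma_v\sigma'_v\Big)\Big\rangle_\Lambda
\ge\lambda\sum_{v\in\Lambda}\big(\langle\sigma_v\rangle^\xi_\Lambda\big)^2
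-4\sum_{b\in\partial\Lambda}|K_b| .
\]
Sample $(J,\mu)$ from an invariant metastate and $\xi$ from $\mu$. By the DLR
equations and Jensen's inequality,
$\E(\langle\sigma_v\rangle_\Lambda^\xi)^2\ge q(v)=q(o)$. Hence
\[
p_\Lambda(\lambda)\ge\lambda\,q(o)-4\beta\,\E|J_b|\,\frac{|\partial\Lambda|}{|\Lambda|}.
\]
The function $p_\Lambda$ is even, as one sees by flipping one replica. This proves
Eq.~(\ref{corner}) and completes the proof of Theorem~\ref{main}. \qed

\section{Typical correlations}\label{typical}

For the ordinary two-point function, averaging one coupling at a time gives a
bound with a sharp constant. The argument is in the spirit of Herman's bound for
Lyapunov exponents \cite{Herman}. Put
\[
\gamma_b=\sup_{s\in\mathbb R}\E\log|\coth(K_b+s)|
\le\rho\int_{\mathbb R}\log|\coth s|\,ds=\frac{\pi^2}{4}\rho .
\]
If the density of $J_b$ is symmetric and unimodal, the supremum is attained at
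$s=0$, because $\log|\coth s|$ is also symmetric and decreasing in $|s|$. In that
case $\gamma_b=-\E\log|\tanh\beta J_b|$.

\begin{theorem}\label{path}
Assume {\rm(D)}. At every temperature, in every metastate, and for every
self-avoiding path $\omega$ from $u$ to $v$,
\[
\E\log|\langle\sigma_u\sigma_v\rangle|\ge-\sum_{b\in\omega}\gamma_b .
\]
In particular, $\sum_v\E\langle\sigma_o\sigma_v\rangle^2=\infty$ if
$2\sup_b\gamma_b<g$.
\end{theorem}

\begin{proof}
Number the bonds of $\omega$ from $1$ to $m$, and condition on $\mu^\omega$. Put
\[
Z_k=\int\tau_1\cdots\tau_k\,e^{K\cdot\tau_\omega}\,d\mu^\omega ,\qquad 0\le k\le m .
\]
Each $Z_k$ is a nontrivial linear combination of distinct exponentials in $K$, so
it is almost surely nonzero. We have $\langle\sigma_u\sigma_v\rangle=Z_m/Z_0$.
There are real numbers $N_\pm$, not depending on $K_k$, such that
\[
Z_{k-1}=N_+e^{K_k}+N_-e^{-K_k},\qquad Z_k=N_+e^{K_k}-N_-e^{-K_k}.
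\]
Hence $|Z_k/Z_{k-1}|\ge|\tanh(K_k+s)|$, where
$s=\frac12\log|N_+/N_-|\in[-\infty,\infty]$. Therefore
$\E\log|Z_k/Z_{k-1}|\ge-\gamma_k$, and we sum over $k$. For the last assertion,
Jensen's inequality along a geodesic gives
$\E\langle\sigma_o\sigma_v\rangle^2\ge\exp(-2d(o,v)\sup_b\gamma_b)$.
\end{proof}

For symmetric unimodal laws the bound is an equality on a tree with free boundary
conditions. So frustrated loops never make the typical correlation smaller than
that of an isolated chain. For i.i.d.\ couplings of this kind, the spin glass
susceptibility diverges as soon as
\begin{equation}
\exp\big(\E\log\tanh^2\beta J_b\big)>e^{-g}.
\end{equation}
On a Bethe lattice, Eq.~(\ref{mapping}) gives the same criterion with the
arithmetic mean of $\tanh^2\beta J_b$ in place of the geometric mean.

\section{Conclusions}\label{conclusions}

For i.i.d.\ integrable couplings with a bounded density, exponential growth of a
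transitive graph is enough for an Ising spin glass to order at positive
temperature. This establishes, on these graphs, the existence of the transition
predicted by the mapping of Ref.~\cite{O3}, with no tree-like approximation. On
amenable graphs the order is a bulk effect, visible in the free energy of two
coupled replicas.

The proof has definite limits. Theorem~\ref{general} is obtained by contradiction
and gives no explicit lower bound on the order parameter. We do not determine the
critical temperature or the number of pure states. The density is used in all the
estimates of Sec.~\ref{average}, so $\pm J$ couplings are not covered. Finally,
freezing a path costs a small but fixed amount per bond, and only exponential
growth pays for it. Graphs of intermediate growth, and the lattices $\Z^d$, would
require a further idea.

\appendix

\section{The number of relevant configurations}\label{appA}

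We prove Lemma~\ref{entropy}. The argument is related to isolation estimates in
discrete optimization \cite{BV}. By concavity of the square root,
\[
\big\langle\mu(\tau_F|X)^{-1/2}\big\rangle
=\sum_x\mu(x)\sum_t\mu(t|x)^{1/2}\le\sum_t\mu(t)^{1/2}.
\]
Here $t$ runs over the possible values of $\tau_F$. Condition on $\mu^F$, and put
$E_K(t)=\log\mu^F(t)+K\cdot t$, so that $\mu(t)$ is proportional to $e^{E_K(t)}$.
Let $|t-t'|$ denote the number of coordinates in which $t$ and $t'$ differ. Let
$\mathcal A$ be the set of $t$ which maximize $E_{K+Lt}$, that is,
\[
E_K(t')-2L|t-t'|\le E_K(t)\qquad\text{for all }t'.
\]

Given any $t$, let $t'$ maximize $E_K(\cdot)-2L|t-\cdot|$. The triangle inequality
shows that $t'\in\mathcal A$. Also $E_K(t)\le E_K(t')-2L|t-t'|$, so that
$\mu(t)\le e^{-2L|t-t'|}$. Consequently
\begin{equation}\label{A1}
\sum_t\mu(t)^{1/2}\le|\mathcal A|\,(1+e^{-L})^m=|\mathcal A|\,(1+\rho)^m .
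\end{equation}

For $B\subset F$, let $I_t^B(K)$ be the indicator that $t$ maximizes $E_K$ among
the configurations which agree with $t$ on $B$. It does not depend on
$(K_b)_{b\in B}$. For $b\notin B$, it is nondecreasing in $t_bK_b$ and bounded by
$I_t^{B\cup\{b\}}$. Adding $Lt_b$ to $K_b$ therefore changes it only when $K_b$ lies
in an interval of length $L$. So its average over $K_b$ increases by at most
$\rho L\,I_t^{B\cup\{b\}}$.

Removing the shifts one coordinate at a time, we find
\[
\E\,I_t^\emptyset(K+Lt)\le\sum_{B\subset F}(\rho L)^{|B|}\,\E\,I^B_t(K).
\]
Ties have probability zero, so $\sum_tI^B_t(K)\le2^{|B|}$ almost surely. Summing
over $t$ gives $\E|\mathcal A|\le(1+2\rho L)^m$. Together with Eq.~(\ref{A1}) and
$L\ge1$, this proves the lemma. \qed

\section{Inequalities}\label{appB}

Let $K$ be a real random variable with density at most $\rho\le1$.

First, for all complex $r_1,r_2$ and $z=e^{\pm2K}$,
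\begin{equation}\label{B1}
\E\Big(|(1-r_1z)(1-r_2z)|^{-1/4}-1\Big)_+\le c_0\,\rho,
\end{equation}
where
\[
c_0=\int_{\mathbb R}\big(|1-e^{-2s}|^{-1/2}-1\big)_+ds
=\frac\pi4+\frac{\log2}2<1.14 .
\]
Indeed, by the inequality between arithmetic and geometric means, the quantity
under the expectation is at most $\frac12\sum_i(|1-r_iz|^{-1/2}-1)_+$. We have
$|1-r_iz|\ge|1-|r_i|z|$. A translation of $K$ removes the factor $|r_i|$ when
$r_i\neq0$, and a term with $r_i=0$ vanishes.

Second, let $w\in(0,1)$ be defined by $\log(w/(1-w))=2K+s$, with $s$ fixed. Then
there is an absolute constant $c_3$ such that, for every complex $w_1$,
\begin{equation}\label{B2}
\E\Big(\frac{w(1-w)}{|w-w_1|}\Big)^{1/4}\le c_3 .
\end{equation}
We may replace $w_1$ by its real part. Suppose that $|w-w_1|\le\eta\,w(1-w)$, with
$\eta\le1/2$. Then both $w_1/w$ and $(1-w_1)/(1-w)$ lie in $[1-\eta,1+\eta]$. Hence
$w_1\in(0,1)$ and
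\[
\Big|2K+s-\log\frac{w_1}{1-w_1}\Big|\le\log\frac{1+\eta}{1-\eta}\le3\eta .
\]
This event has probability at most $3\rho\eta$. Integrating this tail bound gives
Eq.~(\ref{B2}).

\end{document}
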